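# Near-Linear Seed Lower Bounds for Approximating Robust Influence Maximization under Interval Uncertainty, Assuming P ≠ NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Influence Maximization asks for $k$ seeds in an $n$-node network that compete with the best $k$ seeds under every plausible influence function. He and Kempe showed that about $k\ln m$ seeds suffice for a constant-factor approximation when $m$ functions are listed explicitly. When each edge parameter instead ranges over an interval, they showed that efficient algorithms need $\Omega(k\log n)$ seeds unless P = NP.

Under the same assumption, we raise the second bound from logarithmic to nearly linear. Fix $0\le\tau<1$ and $\epsilon>0$, and allow a polynomial-time algorithm $n^\tau k$ seeds. In the continuous-time Independent Cascade model with exponential delays, it cannot guarantee an approximation factor of $n^{1-\tau-\epsilon}$, even for $k=1$. The exponent is optimal for every $\tau$, since an arbitrary set of that size achieves $O(n^{1-\tau})$. In the discrete-time model, we rule out the factor $n^{(1-\tau)/2-\epsilon}$ for $\tau\ge1/3$. In both models, the factor $n^{1-\epsilon}$ remains out of reach with $2^{\log^{1-\delta}n}k$ seeds, for every fixed $\delta\in(0,1)$.

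For $m$ explicitly given monotone submodular functions and fixed accuracy, we reduce the number of seeds from $k\ln m+O(k)$ to $k\ln(1+m/k)+O(k)$.

## 1 Introduction

A campaign that relies on word of mouth must decide whom to approach first. Influence Maximization [14] makes this decision from a probabilistic model of how behavior spreads. The model's parameters are estimates, however, and seeds that are excellent for one estimate can be poor for another.

### 1.1 Modeling Uncertainty in Influence Maximization

He and Kempe [12] proposed giving the algorithm a set $\Sigma$ of candidate influence functions. A seed set is scored by the smallest ratio, over $\Sigma$, between its influence and that of the best $k$ seeds. The set $\Sigma$ may be an explicit list of $m$ functions. It may also be described by one interval per edge parameter, which is the *Perturbation Interval* model.

Their main results concern *bicriteria* algorithms, which select $\beta k$ seeds but are compared with solutions of size $k$. For explicit lists, $\beta=\ln m+O(1)$ gives a $(1-1/e)$-approximation up to a fixed additive error. With $\beta=(1-\delta)\ln m$, even a factor $n^{1-\epsilon}$ is NP-hard. For intervals, they prove the same hardness with $\beta=c\,\epsilon\ln n$, for a small constant $c$.

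The interval model has exponentially many extreme parameter settings, so the algorithmic guarantee becomes vacuous there. The value of $\beta$ needed for a constant-factor approximation could thus have been anywhere between $\log n$ and $n$.

### 1.2 Our Approach and Results

We study three questions.

1. How many extra seeds does an efficient algorithm need under interval uncertainty?
2. Can one find an approximately worst parameter setting for a given seed set?
3. For explicit lists, is the factor $\ln m$ necessary when $k$ is large?

For the first question, we consider the discrete-time (DIC) and continuous-time (CIC) Independent Cascade models, the latter with exponential delays. Assuming P ≠ NP, the following combinations are impossible in polynomial time.

| Model | Seed factor $\beta$ | Approximation factor | Source |
|---|---|---|---|
| DIC, CIC | $c\,\epsilon\ln n$ | $n^{1-\epsilon}$ | [12] |
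| CIC | $n^\tau$, $0\le\tau<1$ | $n^{1-\tau-\epsilon}$ (tight) | Theorem 1, Part 1 |
| DIC | $n^\tau$, $1/3\le\tau<1$ | $n^{(1-\tau)/2-\epsilon}$ | Theorem 1, Part 2 |
| DIC, CIC | $2^{\log^{1-\delta}n}$ | $n^{1-\epsilon}$ | Theorem 1, Part 3 |

In both models, therefore, no fixed exponent $\tau<1$ permits a constant-factor approximation. For CIC, the exponent of the entire trade-off is determined. For DIC, a factor of two remains between our exponent and that of the trivial algorithm.

The second question was left open in [12]. Our constructions answer it negatively, assuming NP ≠ RP (Corollary 2).

For the third question, we replace $\ln m$ by $\ln(1+m/k)$ at any fixed accuracy (Theorem 3). In particular, $O(k)$ seeds suffice when $m=O(k)$.

## 2 Related Work

The algorithm of [12] adapts the Saturate algorithm of Krause et al. [15] for maximizing a minimum of submodular functions. Later bicriteria algorithms [2, 8] also pay a factor logarithmic in $m$. For few objectives, a factor close to $1-1/e$ is possible without extra elements [7, 20]. Spaeh and Miyauchi [18] obtain it for $k=\Omega(m\log m)$ at fixed accuracy. The rounding lemma of Bajpai et al. [4] adds $O(m\log m)$ elements. Theorem 3 is aimed at the range in which $m$ is comparable to $k$ or larger.

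A bound of the form $\ln(m/k)$ is classical for greedy Set Cover. To obtain it for submodular objectives, we use a moving barrier in the style of Batson et al. [5]. Badanidiyuru et al. [3] previously used barrier functions to handle knapsack constraints in submodular maximization.

For intervals, Chen et al. [9] give solution-dependent guarantees, as well as instances on which every set of $k$ seeds has a poor ratio. Our bounds instead compare the algorithm with the best robust set. Kalimeris et al. [13] obtain bicriteria guarantees when edge probabilities depend on a few shared hyperparameters. Their hardness result allows logarithmically many extra seeds. We are not aware of an earlier super-logarithmic lower bound on $\beta$ for the Perturbation Interval model.

Our reductions use Zuckerman's theorem on independent sets [21] and the hardness of Minimum Monotone Satisfying Assignment [1, 10]. He and Kempe [11] used independent sets to show that maximizing the difference of two influence functions is hard. The pruning argument in Lemma 4 comes from the study of selective and membership-comparable sets [6, 17].

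## 3 Models and Problem Definition

### 3.1 Influence Diffusion Models

We describe both models by independent random delays on the edges of a directed graph with $n$ nodes. A node is activated if its distance from the seed set $S$ is at most 1. The influence $\sigma(S)$ is the expected number of activated nodes. We omit braces around singletons.

- In **DIC**, an edge with parameter $q\in[0,1]$ has delay 0 with probability $q$, and delay $\infty$ otherwise.
- In **CIC**, an edge with parameter $q\ge0$ has an exponential delay of rate $q$. Rate 0 means infinite delay.

In both models, $\sigma$ is monotone and submodular, and $|S|\le\sigma(S)\le n$. We call an edge *open* if its delay is at most 1. An edge with parameter $q$ is open with probability at most $q$.

### 3.2 Robust Influence Maximization

Given $\Sigma$ and a budget $k\ge1$, let $\mathrm{OPT}_\sigma=\max_{|T|\le k}\sigma(T)$, and define
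$$\rho(S)=\min_{\sigma\in\Sigma}\frac{\sigma(S)}{\mathrm{OPT}_\sigma},\qquad \rho^*=\max_{|S|\le k}\rho(S).$$
Note that $1/n\le\rho^*\le1$. A *$(\beta,\alpha)$-approximation* is a polynomial-time algorithm that always returns a set $S$ with $|S|\le\beta k$ and $\rho(S)\ge\rho^*/\alpha$.

In the Perturbation Interval model, each edge has an interval of possible parameters. A *scenario* chooses one value from each interval, and $\Sigma$ consists of the resulting functions. An edge is *fixed* if its interval is a point, and *uncertain* otherwise.

## 4 Algorithms and Hardness

Any set of $\min(n,\lfloor\beta k\rfloor)$ nodes activates at least itself. This gives a trivial $(n^\tau,2n^{1-\tau})$-approximation. Our main theorem, proved in Appendix A, limits how much better one can do.

**Theorem 1.** *Assume P ≠ NP, and fix $\epsilon>0$. In the Perturbation Interval model, none of the following exists:*

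1. *An $(n^\tau,\,n^{1-\tau-\epsilon})$-approximation for CIC, for any fixed $\tau\in[0,1)$, even when $k=1$.*
2. *An $(n^\tau,\,n^{(1-\tau)/2-\epsilon})$-approximation for DIC, for any fixed $\tau\in[1/3,1)$, even when $k=1$.*
3. *A $(2^{\log^{1-\delta}n},\,n^{1-\epsilon})$-approximation for DIC or for CIC, for any fixed $\delta\in(0,1)$.*

The instances for Parts 1 and 2 contain more gadgets than the algorithm has seeds. Each gadget encodes a graph. If that graph has only small independent sets, then any large cascade that the adversary enables in the gadget can also be triggered from a common *guard* node. A large independent set lets the adversary shut the guard out. The algorithm must therefore place a seed in the one gadget that has a large independent set. Any gadget it leaves untouched can be ruled out, and this suffices to solve SAT.

The same instances show that robustness is hard to evaluate.

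**Corollary 2.** *Fix $\epsilon>0$. In the Perturbation Interval model with $k=|S|=1$, it is NP-hard to approximate $\rho(S)$ within $n^{1-\epsilon}$ for CIC, and within $n^{1/3-\epsilon}$ for DIC. Unless NP = RP, no polynomial-time algorithm finds a scenario whose ratio $\sigma(S)/\mathrm{OPT}_\sigma$ is within these factors of $\rho(S)$.*

### 4.1 Bicriteria Approximation Algorithm

We turn to explicit lists. As in [12], we assume that each $\sigma\in\Sigma$ can be evaluated exactly. For DIC and CIC, one can replace $\sigma$ by its average over polynomially many samples of the delays. This average is monotone and submodular. By Hoeffding's inequality and a union bound, it is with high probability within a factor $1\pm\gamma$ of $\sigma$ on all sets.

Consider nonnegative monotone submodular functions $f_1,\dots,f_m$, each of which should reach the value 1. Define
$$d_i(S)=\max(0,1-f_i(S)),\qquad \Pi_\lambda(S)=\prod_{i=1}^m\Bigl(1-\frac{d_i(S)}{\lambda}\Bigr).$$
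Saturate makes every deficit $d_i$ small by driving their *sum* below the desired accuracy. We stop that process when the sum is of order $k$. We then control the individual deficits with a barrier $\lambda$ that is lowered gradually.

Given $\gamma\in(0,1)$, put $\xi=\gamma/2$, $\Lambda=\lceil\ln(8/\gamma)\rceil$ and $\mu=1/\Lambda$.

**Algorithm 1: Barrier Greedy**

1. Set $S\leftarrow\emptyset$. While $\sum_i d_i(S)>\mu k$, add a node that decreases this sum the most.
2. Set $\lambda\leftarrow2$. While $\lambda>\xi$:
   - if some node $v$ satisfies $\Pi_\lambda(S\cup\{v\})\ge(1+\mu)\Pi_\lambda(S)$, add $v$ to $S$;
   - otherwise, set $\lambda\leftarrow\lambda/(1+\mu/k)$.
3. Return $S$.

**Theorem 3.** *Let $\Sigma$ consist of $m$ monotone submodular influence functions, given by value oracles, and let*
$$\beta=\ln(1+m/k)+\Lambda+\ln\Lambda+5.$$
*In time polynomial in $n$, $m$ and $1/\gamma$, one can find a set $S$ with $|S|\le\beta k$ and*
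$$\rho(S)\ge(1-\gamma)(1-1/e)\,\rho^*.$$

**Proof.** We first analyze Algorithm 1 assuming that some $S^*$ with $|S^*|\le k$ has $f_i(S^*)\ge1$ for all $i$. For the current set $S$, write $d_i=d_i(S)$ and $g_i(v)=d_i(S)-d_i(S\cup\{v\})$. Since $\min(1,f_i)$ is monotone and submodular,
$$\sum_{v\in S^*}g_i(v)\ge d_i.\tag{1}$$
Each addition in Step 1 therefore multiplies $\sum_i d_i$ by at most $1-1/k$. So this step adds at most $1+k\ln(1+m/k)+k\ln\Lambda$ nodes. Because $1-d/2\ge2^{-d}$ on $[0,1]$, Step 2 starts with $\Pi_2(S)\ge2^{-\mu k}$.

We show that Step 2 maintains $d_i<\lambda$ for all $i$. This holds initially, and adding a node preserves it. When $\lambda$ is about to be lowered, every node $v$ satisfies
$$1+\sum_i\frac{g_i(v)}{\lambda-d_i}\le\prod_i\Bigl(1+\frac{g_i(v)}{\lambda-d_i}\Bigr)=\frac{\Pi_\lambda(S\cup\{v\})}{\Pi_\lambda(S)}<1+\mu.$$
Summing over $v\in S^*$ and using (1) gives $\sum_i d_i/(\lambda-d_i)\le\mu k$. Lowering $\lambda$ multiplies the $i$th factor of $\Pi_\lambda(S)$ by
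$$1-\frac{\mu}{k}\cdot\frac{d_i}{\lambda-d_i}.$$
Hence every factor stays positive, and the product is multiplied by at least $1-\mu^2$. In particular, all deficits are below $\xi$ at termination.

We next count the additions in Step 2, using $1/\ln(1+x)\le1/x+1/2$. The number $T$ of lowerings is at most $1+(k/\mu+1/2)\ln(2/\xi)$, so $\mu T\le k\ln(2/\xi)+1$. The product never exceeds 1, and $-\ln(1-\mu^2)\le\mu^2+\mu^4$. The number of additions is therefore at most
$$\frac{\mu k\ln2+T(\mu^2+\mu^4)}{\ln(1+\mu)}\le(1+2\mu)\bigl(k\ln(4/\xi)+1\bigr)\le k\Lambda+2k+2.$$
The two steps together add at most $\beta k$ nodes.

To apply this to $\Sigma$, use the greedy algorithm [16] to compute values $G_\sigma$ with $(1-1/e)\mathrm{OPT}_\sigma\le G_\sigma\le\mathrm{OPT}_\sigma$. For $c=1,(1-\xi),(1-\xi)^2,\dots$, run Algorithm 1 on the functions $\sigma/(cG_\sigma)$. Abort a run if it needs more than $\beta k$ additions, or if some $d_i\ge\lambda$ in Step 2. Return the result of the first completed run.

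If $c\le\rho^*$, an optimal robust set can serve as $S^*$, so the run completes. Thus there are $O(1+\gamma^{-1}\log n)$ runs, and the last one has $c\ge(1-\xi)\rho^*$. Its output satisfies, for every $\sigma\in\Sigma$,
$$\sigma(S)\ge(1-\xi)\,c\,G_\sigma\ge(1-\gamma)(1-1/e)\,\rho^*\,\mathrm{OPT}_\sigma.\qquad\blacksquare$$

The seed factor in [12] is $1+\ln m+\ln(3/\gamma)$. For fixed $\gamma$, Theorem 3 lowers it by $\ln\min(k,m)-O(1)$, so the gain appears when both $k$ and $m$ are large.

The new leading term is optimal. Trevisan [19] showed that Set Cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. On such instances, with $k$ the optimal cover size, the reduction in Part 1 of [12, Theorem 2] produces $m\le\Delta k$ functions.

## 5 Future Work

The main remaining question is the exact trade-off for DIC. With $\beta=n^\tau$ and $\tau\ge1/3$, the best achievable exponent lies between $(1-\tau)/2$ and $1-\tau$, assuming P ≠ NP. Our tight CIC construction distinguishes cascades by the time they have left, and DIC has no such notion.

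Our instances also use intervals with lower endpoint at or near zero. It would be useful to know how the trade-off changes when the two endpoints of every interval are within a constant factor of each other.

## References

[1] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*, 2001.

[2] N. Anari, N. Haghtalab, S. Naor, S. Pokutta, M. Singh, A. Torrico. Structured robust submodular maximization: offline and online algorithms. *AISTATS*, 2019.

[3] A. Badanidiyuru, A. Karbasi, E. Kazemi, J. Vondrák. Submodular maximization through barrier functions. arXiv:2002.03523.

[4] T. Bajpai, C. Chekuri, P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879.

[5] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.

[6] R. Beigel, M. Kummer, F. Stephan. Approximable sets. *Information and Computation*, 1995.

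[7] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[8] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

[9] W. Chen, T. Lin, Z. Tan, M. Zhao, X. Zhou. Robust influence maximization. arXiv:1601.06551.

[10] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.

[11] X. He, D. Kempe. Stability of influence maximization. arXiv:1501.04579.

[12] X. He, D. Kempe. Robust influence maximization. arXiv:1602.05240.

[13] D. Kalimeris, G. Kaplun, Y. Singer. Robust influence maximization for hyperparametric models. *ICML*, 2019.

[14] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[15] A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. *JMLR*, 2008.

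[16] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[17] M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Computing*, 1995.

[18] F. Spaeh, A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525.

[19] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[20] R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. arXiv:1711.06428.

[21] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## Appendix A: Proof of Theorem 1

Throughout, $s$ is a sufficiently large size parameter. Hidden constants may depend on $\tau$, $\epsilon$ and $\delta$, but not on $s$ or on the scenario.

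### Two tools

Fix rationals $A>0$ and $\eta\in(0,1/2)$, and let $N=s^A$. In Lemma 4 and Parts 1 and 2, we restrict $s$ to powers of two for which $s^A$, $s^\eta$ and $\sqrt s$ are integers. Call a graph on $s$ vertices *safe* if its independence number is at most $s^\eta$. Call it *dangerous* if its independence number is at least $s^{1-\eta}$.

**Lemma 4.** *Suppose that a polynomial-time algorithm does the following for all sufficiently large $s$. Given $N$ graphs on $s$ vertices, of which one is dangerous and the others are safe, it outputs the index of a safe graph. Then P = NP.*

**Proof.** By [21], a formula can be mapped in polynomial time to a graph on some number $t\ge2$ of vertices. Its independence number is at least $t^{1-\eta/2}$ if the formula is satisfiable, and at most $t^{\eta/2}$ otherwise.

Given a formula $\varphi$, let $t_0$ be a polynomial bound on $t$ over all restrictions of $\varphi$. Choose a polynomially bounded $s\ge t_0^{2/\eta}$. Replace each graph by its largest lexicographic power with at most $s$ vertices. This power has at least $s^{1-\eta/2}$ vertices, and independence numbers multiply under lexicographic products. Pad it to $s$ vertices with vertices adjacent to all others. Satisfiable restrictions now give dangerous graphs, and unsatisfiable ones give safe graphs.

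We maintain a list of fewer than $N$ assignments to the first $i$ variables, one of which extends to a satisfying assignment if $\varphi$ is satisfiable. To increase $i$, extend each assignment in both ways. While the list has at least $N$ members, run the algorithm, with its time bound enforced, on the graphs of any $N$ of them. Delete the member it names, or any one of these $N$ if it gives no valid answer.

If exactly one of the $N$ members extends to a satisfying assignment, that member is kept. If at least two do, one of them survives. If none does, the deletion is harmless. Once all variables are assigned, checking the list decides whether $\varphi$ is satisfiable. ∎

The second tool amplifies cascades. A *cell* is a directed acyclic graph with a designated entry and exit. For a constant integer $R\ge2$, let $W=s^R$. A *tower* has levels $1,\dots,R$, each consisting of $W$ disjoint copies of a cell. It also has nodes $h_1,\dots,h_R$, called *hubs*.

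Every entry of level $r$ receives a *mixing edge* from $h_r$ and, if $r\ge2$, from every exit of level $r-1$. Mixing edges have the fixed parameter $s/W$. Thus each hub or exit has at most $s$ open outgoing mixing edges in expectation. Moreover, an exit of level $r-1$ has the same influence as $h_r$.

**Lemma 5.** *Fix $c\in(0,1]$. Independently mark each mixing edge with probability at least $cs/W$, and each cell with probability at least $cs^{-1/R}$. In expectation, $\Omega(W/s)$ exits of level $R$ are reachable from $h_1$ through marked edges and cells.*

**Proof.** We may assume that the probabilities equal their lower bounds. Let $X_r$ count the exits reached at level $r$, with $X_0=1$, and put $y=s^{1-1/R}$. Given $X_{r-1}$, the variable $X_r$ is binomial with mean
$$Wcs^{-1/R}\bigl(1-(1-cs/W)^{X_{r-1}}\bigr)\ge\tfrac c2\,s^{-1/R}\min(W,\,csX_{r-1}).$$
If $X_{r-1}=\Omega(y^{r-1})$, this mean is $\Omega(y^r)$, because $sy^{r-1}\le W$. By Chebyshev's inequality, $X_r$ is then at least half its mean with probability $1-o(1)$. By induction, $X_R=\Omega(y^R)=\Omega(W/s)$ with probability $1-o(1)$. ∎

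### Part 1

Choose an integer $Q>10/\epsilon$, and set
$$A=\lfloor\tau Q\rfloor+1,\quad R=Q-A-2,\quad L=16RQ,\quad \eta=\frac1{RL},\quad \theta=\frac1{200R^2L}.$$
We take $Q$ large enough that $R\ge2$.

A *delay line of length $\ell$* is a path of $s$ edges, each with fixed rate $s/\ell$, through new interior nodes. All other edges are *ordinary*. An ordinary edge is *quick* if its delay is at most $\theta$. By concavity, $1-e^{-q\theta}\ge\theta(1-e^{-q})$. So an ordinary edge, conditioned on being open, is quick with probability at least $\theta$, whatever its rate.

For a graph $H$ on $\{1,\dots,s\}$, the *filter* of $H$ has an input $a$, an output $b$, and nodes $u_i,w_i$ for each vertex $i$. It contains:

- an edge $(a,u_i)$ with interval $[0,1/s]$, for each $i$;
- a delay line of length $1/(2RL)$ from $u_i$ to $w_i$, for each $i$;
- a *shortcut* $(u_i,w_{i'})$ of fixed rate 1, for each ordered pair of adjacent vertices $i,i'$;
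- an edge $(w_i,b)$ with interval $[0,1]$, for each $i$.

A *crossing* is a path from $a$ to $b$. A crossing is open, or quick, if all its ordinary edges are. The filter is open if it has an open crossing.

**Lemma 6.** *Fix a scenario, and let $P$ be the probability that the filter is open. It has a quick crossing with probability at least $\theta^3P$. If $H$ is safe and $P>2s^{\eta-1}$, it has a quick crossing through a shortcut with probability at least $\theta^3P/12$.*

**Proof.** Condition on the set of open ordinary edges, and choose an open crossing if there is one. It has at most three ordinary edges, so it is quick with conditional probability at least $\theta^3$. This proves the first claim.

Let $P'$ be the probability that there is an open crossing through a shortcut. By the same argument, the second claim follows once we show $P'\ge P/12$. Let $p_i\le1/s$ and $q_i$ be the probabilities that $(a,u_i)$ and $(w_i,b)$ are open. Then $P\le P'+\sum_ip_iq_i$.

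Let $J$ be the set of vertices $i$ that have a neighbor $i'$ with $q_{i'}\ge q_i$. Every edge of $H$ has an endpoint in $J$. The complement of $J$ is therefore independent, and $\sum_{i\notin J}p_iq_i\le s^{\eta-1}$.

For $i\in J$, fix such a neighbor $i'$. Consider the event that $(a,u_i)$ is the only open edge leaving $a$, and that $(u_i,w_{i'})$ and $(w_{i'},b)$ are open. These events are disjoint for different $i$, so
$$P'\ge\sum_{i\in J}p_i(1-1/s)^{s-1}(1-1/e)\,q_i\ge\tfrac15\sum_{i\in J}p_iq_i.$$
Thus $P\le6P'+s^{\eta-1}\le6P'+P/2$. ∎

**The instance.** We are given graphs $H_1,\dots,H_N$, and we set $k=1$. There is a guard node $g$, and there are disjoint sets $Z_1,\dots,Z_W$ of $N$ nodes each, with union $Z$. These nodes belong to no gadget. *Gadget $j$* consists of:

- a tower whose cell is a series of $L$ filters of $H_j$, each output being the next input;
- a node $x_j$, with edges of fixed rate 1 to $g$ and to all hubs of this tower;
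- the interior of a delay line of length $1-1/(4R)$ from $g$ to $x_j$.

In each tower, the $t$th exit of level $R$ has an edge with interval $[0,1]$ to every node of $Z_t$. A cell has $\Theta(s^2)$ nodes, so $n=\Theta(NWs^2)=\Theta(s^Q)$.

Let $\mathcal E$ be the event that the total delay of every delay line is within $\theta$ of its length. This event is independent of the ordinary edges. By a Chernoff bound and a union bound, it fails with probability $e^{-\Omega(s)}$.

Each path that we construct below contains at most $3RL+R+4\le8RL$ ordinary edges and delay lines in total. If $\mathcal E$ holds and its ordinary edges are quick, then
$$\text{its delay}\ \le\ \text{the total length of its delay lines}\ +\ \frac1{25R}.\tag{2}$$

**Claim 7.** *If $H_j$ is safe for every $j\ne j^*$, then $\rho(x_{j^*})=\Omega(s^{-2})$.*

**Proof.** Fix a scenario. Call the entries of cells and the nodes of $Z$ *targets*. Call the filters, the mixing edges and the edges into $Z$ *components*. Distinct components have independent delays. Let $U$ be the expected number of targets that can be reached from some hub through open components.

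We first show that every node $v$ satisfies
$$\sigma(v)=O\bigl(s^2(U+N)\bigr).\tag{3}$$
Only $O(Ns)$ nodes lie outside the cells and $Z$. From such a node, every path to a cell or to $Z$ passes through a hub, and it enters each cell at the entry. So its influence is $O(Ns+s^2U)$.

A node inside a cell activates at most that cell and whatever is activated through its exit. The exit either has the same influence as a hub, or leads to at most $N$ nodes. Nodes of $Z$ have influence 1. This proves (3).

It remains to show that $\sigma(x_{j^*})=\Omega(U+N)$. If $(x_{j^*},g)$ is quick and $\mathcal E$ holds, then all nodes $x_j$ are activated. Hence $\sigma(x_{j^*})=\Omega(N)$.

Call a filter outside gadget $j^*$ *weak* if it is open with probability at most $2s^{\eta-1}$, which is at most $s^{-1/2}$. Call a cell *blocked* if it has at least $4Q$ weak filters. Let $\mathcal B$ be the event that some blocked cell has all its filters open. Then
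$$\Pr[\mathcal B]\le NRW\,s^{-2Q}=o(1/n).$$

Condition on which components are open, and suppose that $\mathcal B$ does not occur. Let $z$ be a target reachable through open components from a hub $h$ of gadget $j$, and fix such a route. It crosses at most $R$ cells, none of them blocked. If $j=j^*$, prepend the edge $(x_{j^*},h)$. Otherwise, prepend $(x_{j^*},g)$, the delay line from $g$ to $x_j$, and $(x_j,h)$.

The route has a constant number of components. By independence and Lemma 6, the following all hold with conditional probability at least some constant $c_0>0$:

- The event $\mathcal E$ occurs, and the route's ordinary edges outside filters are quick.
- Every filter on the route has a quick crossing.
- If $j\ne j^*$, every filter on the route that is not weak has a quick crossing through a shortcut.

Follow these crossings, using the shortcuts where they are guaranteed. If $j=j^*$, the delay lines on the resulting path have total length at most $1/2$. Otherwise, their total length is at most
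$$1-\frac1{4R}+R\cdot4Q\cdot\frac1{2RL}=1-\frac1{8R}.$$
By (2), $z$ is activated in either case. Summing over targets gives $\sigma(x_{j^*})\ge c_0(U-n\Pr[\mathcal B])=c_0(U-o(1))$. Together with $\sigma(x_{j^*})=\Omega(N)$ and (3), this proves the claim. ∎

**Claim 8.** *If $H_{j^*}$ is dangerous, then every set $S$ of at most $N$ nodes outside gadget $j^*$ has $\rho(S)=O(s^{4-R})$.*

**Proof.** Let $I$ be an independent set of $H_{j^*}$ with $|I|\ge s^{1-\eta}$. In gadget $j^*$, give the maximum rate to all edges $(a,u_i)$ and $(w_i,b)$ with $i\in I$, and to all edges into $Z$. Give rate 0 to every other uncertain edge of the instance.

A filter of gadget $j^*$ has a quick crossing with probability at least
$$1-\bigl(1-\theta^2/(4s)\bigr)^{|I|}=\Omega(s^{-\eta}).$$
Mark a cell if all its filters have quick crossings. This has probability $\Omega(s^{-\eta L})=\Omega(s^{-1/R})$. Mark the quick mixing edges.

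By Lemma 5, the hub $h_1$ of this gadget reaches $\Omega(W/s)$ last-level exits through marked edges and cells, in expectation. Each of these exits has $\Omega(N)$ quick edges into its own set $Z_t$, in expectation. By (2), the heads of these edges are activated when $\mathcal E$ holds. Hence $\mathrm{OPT}_\sigma=\Omega(NW/s)$.

We now bound $\sigma(S)$. Since $I$ is independent, every crossing of finite delay in gadget $j^*$ uses a delay line. On $\mathcal E$, a path from $g$ that crosses a whole cell of this gadget therefore has delay at least
$$1-\frac1{4R}+\frac1{2R}-(L+1)\theta>1.$$
The cells of other gadgets cannot be crossed at all. So on $\mathcal E$, the guard reaches no node of $Z$, and it enters only cells that receive an open edge from a hub. There are $O(Ns)$ such cells in expectation, which gives $\sigma(g)=O(Ns^3)$.

Consider any other seed outside gadget $j^*$. Without passing through $g$, it reaches at most $O(s)$ nodes outside cells, and $O(s)$ cells in expectation. It thus contributes $O(s^3)$ beyond $\sigma(g)$. Therefore $\sigma(S)=O(Ns^3)$, and $\rho(S)=O(s^4/W)$. ∎

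Now suppose that $H_{j^*}$ is dangerous and all other graphs are safe. An $(n^\tau,n^{1-\tau-\epsilon})$-approximation returns a set $S$ of $O(s^{\tau Q})=o(N)$ nodes. If $S$ missed gadget $j^*$, Claims 7 and 8 would give $\rho^*/\rho(S)=\Omega(s^{R-6})$. This contradicts the approximation guarantee, because
$$R-6\ge(1-\tau)Q-9>(1-\tau-\epsilon)Q.$$
So $S$ meets gadget $j^*$. It also misses some gadget, whose graph must be safe. Lemma 4 now gives P = NP.

### Part 2

Choose rationals $A>\tau/(1-\tau)$ and $\eta\in(0,1/6)$ such that
$$\frac{1/2-3\eta}{A+1}>\frac{1-\tau}{2}-\epsilon.\tag{4}$$
Since $\tau\ge1/3$, we have $N\ge\sqrt s$. Put $\pi=s^{2\eta-1/2}$.

**The instance.** We are given $H_1,\dots,H_N$, and we set $k=1$. There is a guard $g$, and there are disjoint sets $Z_1,\dots,Z_s$ of $N$ nodes each. Gadget $j$ has a node $x_j$, and its own nodes $a_i,b_i$ for $i=1,\dots,s$. The edges for gadget $j$ are:

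- $(x_j,g)$, with fixed probability 1;
- $(g,a_i)$ for all $i$, with fixed probability $\pi$;
- $(b_i,a_{i'})$ for all ordered pairs of adjacent vertices of $H_j$, with fixed probability $\pi$;
- $(x_j,a_i)$, $(a_i,b_i)$ and $(b_i,z)$, for all $i$ and $z\in Z_i$, with interval $[0,1]$.

Here $n=\Theta(Ns)=\Theta(s^{A+1})$.

**Claim 9.** *If $H_j$ is safe for every $j\ne j^*$, then $\rho(x_{j^*})=1-o(1)$.*

**Proof.** Fix a scenario. We have $\sigma(x_{j^*})\ge\sigma(g)\ge Ns\pi=Ns^{1/2+2\eta}$. It therefore suffices to show that $\sigma(v)\le\sigma(g)+O(Ns^{1/2+\eta})$ for all $v\ne x_{j^*}$.

Apart from its edges into $Z_i$, a node $b_i$ has edges only to out-neighbors of $g$, and these have the same probability as the edges from $g$. Coupling the two families of edges gives $\sigma(b_i)\le1+N+\sigma(g)$. Also $\sigma(a_i)\le1+\sigma(b_i)$, and nodes of $Z_i$ have influence 1.

It remains to consider $x_j$ with $j\ne j^*$. Condition on the set $J$ of vertices $i$ for which $(a_i,b_i)$ is open in gadget $j$. From $H_j[J]$, repeatedly delete a vertex with fewer than $\sqrt s$ remaining neighbors, and let $C$ be the set that is left. Coloring the deleted vertices greedily in reverse order uses at most $\sqrt s$ colors. Since $H_j$ is safe, $|J\setminus C|\le s^{1/2+\eta}$.

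Fix $i\in C$. Starting from $i_1=i$, we grow a sequence of $\sqrt s/2$ distinct vertices of $C$ such that each edge $(b_{i_{t+1}},a_{i_t})$ is open. Each step has at least $\sqrt s/2$ candidates, whose edges into $a_{i_t}$ have not been examined before. It thus fails with probability at most $e^{-\pi\sqrt s/2}=e^{-s^{2\eta}/2}$.

Given the sequence, the same quantity bounds the probability that none of the edges $(g,a_{i_t})$ is open. If one of them is open, then $g$ activates $b_i$. By a union bound, $g$ activates all $b_i$ with $i\in C$ with probability $1-o(1/n)$.

In that event, every node activated by $x_j$ but not by $g$ lies in gadget $j$, or in a set $Z_i$ with $i\in J\setminus C$. Hence
$$\sigma(x_j)\le\sigma(g)+(2s+1)+Ns^{1/2+\eta}+o(1).$$
Since $s\le N\sqrt s$, the claim follows. ∎

**Claim 10.** *If $H_{j^*}$ is dangerous, then every set $S$ of at most $N$ nodes outside gadget $j^*$ has $\rho(S)=O(s^{3\eta-1/2})$.*

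**Proof.** Let $I$ be an independent set of $H_{j^*}$ with $|I|\ge s^{1-\eta}$. In gadget $j^*$, give probability 1 to the uncertain edges with index $i\in I$. Give probability 0 to every other uncertain edge of the instance. Then $\sigma(x_{j^*})\ge Ns^{1-\eta}$.

Since $I$ is independent, $g$ activates a node $b_i$ of gadget $j^*$ only if $i\in I$ and the edge $(g,a_i)$ is open. In other gadgets, it activates no node $b_i$. Hence $\sigma(g)\le1+2s+2Ns\pi=O(Ns\pi)$.

Every other seed outside gadget $j^*$ contributes at most $1+s\pi$ beyond $\sigma(g)$. Thus $\sigma(S)=O(Ns\pi)$, and $\rho(S)=O(\pi s^\eta)$. ∎

By the choice of $A$, we have $n^\tau=o(N)$. Suppose that one graph is dangerous and the others are safe. By Claims 9 and 10 and inequality (4), the output of an $(n^\tau,n^{(1-\tau)/2-\epsilon})$-approximation must meet the dangerous gadget. It also misses some gadget, so Lemma 4 again gives P = NP.

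### Part 3

In Minimum Monotone Satisfying Assignment, the input is an AND/OR formula $F$ with $s$ leaves and no negations. The goal is a smallest set of variables that satisfies $F$ when set to true. For every fixed $\delta'\in(0,1)$, approximating this problem within $2^{\log^{1-\delta'}s}$ is NP-hard [10]; see also [1].

**The instance.** We use the standard series-parallel encoding of $F$ as a cell. A leaf with variable $y$ becomes a path of two edges whose middle node has label $y$. An OR gate becomes series composition, and an AND gate becomes parallel composition. By induction, a set $X$ of variables satisfies $F$ exactly when every entry-to-exit path contains a node with label in $X$. The cell has $\Theta(s)$ nodes and $2s$ edges.

Fix an integer $R>\max(2,17/\epsilon)$. Each edge of the cell has interval $[0,1]$ in DIC, and $[0,8Rs]$ in CIC. Take $s^2+1$ disjoint towers of this cell. Add one node for each variable $y$, with an edge of fixed parameter $s/W$ to every node labeled $y$. Then $n=\Theta(s^{R+3})$.

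**A satisfying set is robust.** Suppose that $X$ satisfies $F$ and $|X|=k\le s$. Fix a scenario and a hub $h_r$. We claim that, in expectation, $X$ activates at least as many exits as $h_r$ does.

Condition on the delays of all edges except those leaving hubs or variable nodes. In each cell of level $r$ of this tower, choose a shortest entry-to-exit path. Choose a node $u$ on it whose label $y$ lies in $X$. The edge $(y,u)$ has the same delay distribution as the edge from $h_r$ to the cell's entry, and these edges are distinct for different cells.

Couple the two families of delays to be equal. Then $X$ reaches each exit of level $r$, and hence each later exit, no later than $h_r$ does. This proves the claim.

Whether an exit is activated is independent of its outgoing edges. Each activated exit, and $h_r$ itself, leads to at most $s$ cells in expectation. Since $\sigma(X)\ge1$, we get $\sigma(h_r)=O(s^2)\,\sigma(X)$. The same bound holds for every node of a tower, because a path can leave a cell only through its exit.

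A variable node has $O(s^4)$ open outgoing edges in expectation, so its influence is $O(s^6)\,\sigma(X)$. By subadditivity, $\mathrm{OPT}_\sigma=O(s^7)\,\sigma(X)$. Thus $\rho^*=\Omega(s^{-7})$.

**A small robust set must satisfy $F$.** Suppose that $|S|\le s^2$ and that the variables in $S$ do not satisfy $F$. Some tower contains no seed, and some entry-to-exit path of the cell avoids all labels in $S$. Give the maximum parameter to the edges of this path in every cell of that tower. Give parameter 0 to all other uncertain edges.

Then $S$ activates only itself and heads of open edges leaving $S$, so $\sigma(S)=O(s^6)$.

In the chosen tower, mark a mixing edge if its delay is at most $1/(2R)$. Mark a cell if the chosen path has delay at most $1/(2R)$. A cell is always marked in DIC. In CIC, the path's expected delay is at most $1/(4R)$, so the cell is marked with probability at least $1/2$. Lemma 5 gives $\sigma(h_1)=\Omega(W/s)$. Hence $\rho(S)=O(s^{7-R})$.

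**Conclusion.** Let $\beta=2^{\log^{1-\delta}n}$. For large $s$, we have $\beta\le2^{\log^{1-\delta/2}s}\le s$. Run a $(\beta,n^{1-\epsilon})$-approximation for each $k=1,\dots,s$.

When $k$ is the optimum for $F$, the variables in the output must satisfy $F$. Otherwise we would have $\rho^*/\rho(S)=\Omega(s^{R-14})$, whereas $R-14>(1-\epsilon)(R+3)$. The smallest satisfying set found is therefore within a factor $2^{\log^{1-\delta/2}s}$ of optimal, and P = NP. This completes the proof of Theorem 1. ∎

*Remark.* Rate 0 is only a convenience in the CIC constructions. Replacing each lower endpoint 0 by $n^{-4}$ cannot decrease $\rho^*$. In the scenarios exhibited above, it changes each influence by at most $n\cdot n^2\cdot n^{-4}=o(1)$.

### Proof of Corollary 2

Use the construction of Part 1 with $\tau=0$, or that of Part 2 with $\tau=1/3$, in both cases with $\epsilon/2$ in place of $\epsilon$. Let $H_1$ be the graph obtained from a formula $\varphi$ as in Lemma 4. Let all other graphs be complete, and take $S=\{x_2\}$.

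If $\varphi$ is unsatisfiable, Claim 7 or Claim 9 applies with $j^*=2$. If $\varphi$ is satisfiable, Claim 8 or Claim 10 applies with $j^*=1$. The two bounds on $\rho(S)$ differ by a factor of at least $n^{1-\epsilon/2}$ for CIC, and at least $n^{1/3-\epsilon/2}$ for DIC. This proves the first statement.

For $k=1$, the ratio $\sigma(S)/\mathrm{OPT}_\sigma$ in a given scenario can be estimated within a factor of two, with high probability, by sampling the influence of every node. An approximately worst scenario would therefore place SAT in BPP, which implies NP = RP. ∎
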